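\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\title{The Approximability of \(p\)-adic Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Zp}{\mathbb Z_p}
\newcommand{\Qp}{\mathbb Q_p}
\newcommand{\OO}{\mathcal O}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\maketitle

\begin{abstract}
Minimising a sum of \(p\)-adic residual norms in \(n\) coefficients is NP-hard. We determine how well the minimum can be approximated, up to a factor \(n^{o(1)}\), at every prime and on both \(\Zp^n\) and \(\Qp^n\). One Gaussian elimination, run after dividing the row weights by independent exponential variables, returns an \(\alpha\)-approximation with probability at least \((1-1/\alpha)^n\). This gives the ratio \(O(n/\log n)\) in randomised polynomial time. The ratio \(n^{1-\delta}\) is NP-hard for every \(\delta>0\), even with unit weights. In low dimension, a \((1+\varepsilon)\)-approximation takes \((C_p/\varepsilon)^{n/2}\) times polynomial time, and the same scheme gives an additive guarantee for signed objectives. Exact regression is W[1]-hard in \(n\).
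\end{abstract}

\begin{table}[t!]
\centering
\footnotesize
\begin{tabular}{@{}p{0.2\linewidth}p{0.6\linewidth}p{0.14\linewidth}@{}}
\toprule
Term & Meaning & Reference \\
\midrule
row; dataset & A weighted affine form with a sign; a finite list of these & Definition~\ref{def:dataset} \\
slab & Set on which one residual has norm at most a given radius & Definition~\ref{def:slab} \\
dominant basis & A choice of \(n\) slabs that controls all the others & Definition~\ref{def:slab} \\
geometric well & Positive rows that are cheap on geometric sequences and expensive on sequences with no short recurrence & Definition~\ref{def:well} \\
decimation & Passage from a sequence \(s(a)\) to \(s(pa+i)\) & Section~\ref{sec:compile} \\
residue well & Sum of the distances to a complete residue system & Lemma~\ref{lem:residue-well} \\
\bottomrule
\end{tabular}
\caption{Vocabulary of the constructions.}
\label{tab:terms}
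\end{table}

\section{Introduction}

A \(p\)-adic linear regression problem asks for a coefficient vector \(x\) that minimises
\[
L(x)=\sum_{i=1}^m\gamma_i\,|u_i^\top x-b_i|_p ,\qquad \gamma_i>0 .
\]
The vector ranges either over \(\Qp^n\) or over \(\Zp^n\).

Baker, McCallum and Pattinson showed that an optimal fit interpolates the data on a full basis, which gives an exact algorithm with \(m^{n+O(1)}\) operations \cite{bmp}. They left its efficiency as a subject for further work. The problem was then proved NP-hard for \(p=2\) by Baker \cite{baker-nphard} and for every prime by Mihara \cite{mihara-forcing}. Baker also introduced rows of negative weight and used them to compile constraint systems into regression problems \cite{baker-signed}. Several training methods have been proposed, among them random walks, digitwise fitting, beam search and descent on the Berkovich line \cite{zubarev,mihara-digitwise,martins,salazar}.

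These results leave open how good a fit an efficient method can guarantee. The hardness theorems concern exact minimisation, and to our knowledge no efficient method has a proved approximation ratio. We prove the following for every prime \(p\) and both domains.
\begin{itemize}
\item A single randomly reweighted elimination returns a fit of loss at most \(\alpha\) times the optimum with probability at least \((1-1/\alpha)^n\), for every \(\alpha>1\). The bound does not depend on \(p\), on \(m\), or on the precision of the data. Repetition gives the ratio \(O(n/\log n)\) in polynomial time (Theorem~\ref{thm:reweighting}, Corollary~\ref{cor:ratio}).
\item For every \(\delta>0\), the ratio \(n^{1-\delta}\) is NP-hard under deterministic reductions (Theorem~\ref{thm:hardness}). The exponent of \(n\) in the first result is therefore optimal unless \(\mathrm{NP}\subseteq\mathrm{BPP}\).
\item A \((1+\varepsilon)\)-approximation can be found in \((C_p/\varepsilon)^{n/2}\) times polynomial time. The scheme extends to signed objectives with an additive error (Theorem~\ref{thm:list}, Corollary~\ref{cor:scheme}).
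\item Every binary constraint system compiles into positive rows with one coefficient per variable, whatever the size of its alphabet. Hence exact regression is W[1]-hard in \(n\) (Theorem~\ref{thm:csp}, Corollary~\ref{cor:w1}).
\end{itemize}

On \(\Zp^n\), the second result can also be deduced from the recent hardness theorem of Song for nearest codewords, in the form given by Gao \cite{song,gao}. That deduction fails on \(\Qp^n\), which is the setting of \cite{bmp,mihara-forcing}. Our proof takes an interpolation device from Song's reduction and adds two new steps to handle unconstrained coefficients.

Section~\ref{sec:prelim} fixes notation, summarised in Table~\ref{tab:terms}, and Section~\ref{sec:examples} gives two small examples. Sections~\ref{sec:approx} and~\ref{sec:scheme} contain the algorithms, and Sections~\ref{sec:hardness} and~\ref{sec:exact} the lower bounds. Section~\ref{sec:related} identifies the earlier ideas that the proofs use.

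\section{Preliminaries}
\label{sec:prelim}

The prime \(p\) is fixed, and \(|p|_p=1/p\). We write \(e_1,\dots,e_n\) for the standard basis and \(X\) for the domain, which is \(\Zp^n\) or \(\Qp^n\). The bit length of the input is \(S\), so that \(S\ge\max(m,n)\).

\begin{definition}[Dataset]
\label{def:dataset}
A dataset consists of \(m\) rows \((\sigma_i,u_i,b_i,\gamma_i)\), with \(\sigma_i=\pm1\), \(u_i\in\mathbb Q^n\), \(b_i\in\mathbb Q\) and rational \(\gamma_i>0\). Put
\[
\rho_i(x)=\gamma_i|u_i^\top x-b_i|_p,\qquad L(x)=\sum_i\sigma_i\rho_i(x).
\]
The dataset is \emph{positive} if every \(\sigma_i=+1\), and then \(\OPT=\min_{x\in X}L(x)\). An \(\alpha\)-approximation is a point \(x\in X\) with \(L(x)\le\alpha\,\OPT\).
\end{definition}

When \(X=\Qp^n\), the algorithms first delete dependent columns, so that the \(u_i\) span \(\Qp^n\). This can only decrease \(n\). The sublevel sets of a positive loss are then compact on either domain, so the minimum exists.

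\begin{definition}[Slabs and dominant bases]
\label{def:slab}
A \emph{slab} with normal \(u\) and radius \(r>0\) is a set \(\{x\in\Qp^n:|u^\top x-b|_p\le r\}\). Consider finitely many slabs, with radii \(r_i\) and normals \(u_i\) that span \(\Qp^n\). If \(B\) indexes a basis among the normals, write \(u_j=\sum_{i\in B}\beta_{ji}u_i\). The basis \(B\) is \emph{dominant} if
\[
|\beta_{ji}|_p\,r_i\le r_j\qquad(i\in B,\ j\notin B).
\]
\end{definition}

\begin{lemma}[Dominant bases]
\label{lem:dominant}
A basis is dominant if and only if it maximises
\[
V(B)=|\det(u_i)_{i\in B}|_p\Big/\prod_{i\in B}r_i .
\]
If the slabs have a common point, their intersection equals the intersection of the slabs in any dominant basis. It has the form \(x_0+P\Zp^n\) with \(P\) invertible. For rational data, \(x_0\) and \(P\) can be computed, or emptiness detected, in polynomial time.
\end{lemma}

\begin{proof}
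Exchanging \(i\in B\) for \(j\notin B\) multiplies \(V\) by \(|\beta_{ji}|_pr_i/r_j\), so a maximiser is dominant. Conversely, let \(B\) be dominant and \(B'\) any basis. Every term in the expansion of \(\det(\beta_{ji})_{j\in B',\,i\in B}\) has norm at most \(\prod_{B'}r_j/\prod_Br_i\). Hence \(V(B')\le V(B)\).

For every vector \(v\), the strong triangle inequality gives
\begin{equation}
\label{eq:basis-bound}
|u_j^\top v|_p\le\max_{i\in B}|\beta_{ji}|_p\,|u_i^\top v|_p .
\end{equation}
Applying this to the displacement from a common point shows that the slabs outside a dominant basis are redundant.

For the computation, round each radius down to a power of \(p\), which leaves its slab unchanged. Each improving exchange then multiplies \(V\) by at least \(p\), so polynomially many exchanges reach a dominant basis. Inverting that basis gives \(x_0\) and \(P\). The intersection is nonempty exactly when \(x_0\) lies in every slab.
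\end{proof}

Minimax regression is known to be easy over the \(p\)-adic numbers \cite{martins}. We record a proof that allows weights and either domain.

\begin{lemma}[Minimax regression]
\label{lem:minimax}
For weights \(w_i>0\), one pivoted Gaussian elimination finds a minimiser over \(X\) of \(\max_iw_i|u_i^\top x-b_i|_p\).
\end{lemma}

\begin{proof}
If all features vanish, take \(x=0\). Otherwise choose \((i,j)\) to maximise \(w_i|u_{ij}|_p\). Subtract \(u_{lj}/u_{ij}\) times row \(i\) from every other row \(l\). Since \(w_l|u_{lj}/u_{ij}|_p\le w_i\), the weighted maximum is unchanged at every \(x\). The other rows no longer contain \(x_j\); solve them recursively.

Now choose \(x_j\) to make residual \(i\) vanish, if \(X\) permits this. All the ratios \(u_{il}/u_{ij}\) lie in \(\Zp\), so the only exception is that \(X=\Zp^n\) and \(|b_i|_p>|u_{ij}|_p\). In that case residual \(i\) has constant norm on \(X\), and we take \(x_j=0\). The intermediate entries are ratios of minors and have polynomial length \cite{edmonds}.
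\end{proof}

\section{Worked examples}
\label{sec:examples}

\subsection{Random weights in one dimension}

Take \(p=2\) and \(L(x)=2|x|_2+|x-1|_2\), whose minimum is \(L(0)=1\). Draw independent standard exponential variables \(E_1,E_2\), put \(z=E_1/E_2\), and minimise
\[
\max\bigl(2|x|_2/E_1,\ |x-1|_2/E_2\bigr).
\]
If \(z<2\), the minimisers are the points with \(2|x|_2\le z\), and their loss is at most \(1+z\). If \(z>2\), they are the points with \(|x-1|_2\le2/z\), and their loss is less than \(3<1+z\). Now \(\Pr[1+z\le\alpha]=1-1/\alpha\), which is the bound of Theorem~\ref{thm:reweighting} for \(n=1\).

\subsection{A three-valued variable at the prime two}

For \(t\in\mathbb Z_2\),
\[
|t|_2+|t-1|_2+|t-2|_2+|t-3|_2=\tfrac52+\min_{0\le b\le3}|t-b|_2 .
\]
These rows pin \(t\) to four values, although there are only two residues modulo \(2\). Changing the target \(3\) to \(7\) gives a well with minimisers \(0,1,2,7\). The sum of the two wells is minimised exactly on \(\{0,1,2\}\). Section~\ref{sec:exact} encodes arbitrary binary constraints in this way.

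\section{A general approximation theorem}
\label{sec:approx}

\begin{theorem}[Exponential reweighting]
\label{thm:reweighting}
For a positive dataset, let \(E_1,\dots,E_m\) be independent exponential variables of rate \(1\), and put
\[
M(x)=\max_i\rho_i(x)/E_i .
\]
For each \(\alpha>1\), with probability at least \((1-1/\alpha)^n\), every minimiser of \(M\) on \(X\) is an \(\alpha\)-approximation for \(L\).
\end{theorem}

The proof rests on an exact distributional identity. Give each of the \(m\) rows a random amount of slack. Most of that slack cannot be used, because other rows prevent it. The usable total is bounded by a variable with the law of a sum of only \(n\) slacks. We write \(\Gamma_n\) for the law of a sum of \(n\) independent exponential variables of rate \(1\).

\begin{lemma}[Gamma law]
\label{lem:gamma}
Let \(u_1,\dots,u_m\) span \(\Qp^n\), and fix \(\gamma_i>0\) and \(c_i\ge0\). Let \(t_1,\dots,t_m\) be independent exponential variables of rate \(\lambda\). There are random variables \(g_i\ge0\) such that \(\lambda\sum_ig_i\) has law \(\Gamma_n\) and, for all \(v\in\Qp^n\),
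\[
\gamma_i|u_i^\top v|_p\le c_i+t_i\ \text{ for all }i
\quad\Longrightarrow\quad
\gamma_i|u_i^\top v|_p\le c_i+g_i\ \text{ for all }i .
\]
\end{lemma}

\begin{proof}
Use the radii \(r_i=(c_i+t_i)/\gamma_i\). For a basis \(B\), define
\[
g_i^B=t_i\quad(i\in B),\qquad
g_j^B=\max\Bigl(0,\ \gamma_j\max_{i\in B}|\beta_{ji}|_pr_i-c_j\Bigr)\quad(j\notin B).
\]
Their sum \(G_B\) is a function of \(t_B=(t_i)_{i\in B}\) alone, and this function does not involve \(\lambda\). The basis \(B\) is dominant exactly when \(t_j\ge g_j^B\) for all \(j\notin B\). Given \(t_B\), this event has probability \(\exp(-\lambda\sum_{j\notin B}g_j^B)\).

Distinct bases almost surely have distinct values of \(V\). By Lemma~\ref{lem:dominant}, exactly one basis is therefore dominant almost surely. Summing the probabilities gives
\begin{equation}
\label{eq:partition}
\sum_B\int_{(0,\infty)^B}\lambda^n\exp(-\lambda G_B)\,dt_B=1
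\qquad\text{for every }\lambda>0 .
\end{equation}
Let \(g_i=g_i^B\) for the dominant basis \(B\). The stated implication follows from \eqref{eq:basis-bound}. For \(s\ge0\), identity \eqref{eq:partition} at the rate \(\lambda+s\) gives
\[
\mathbb E\exp\Bigl(-s\sum_ig_i\Bigr)
=\sum_B\int\lambda^n\exp\bigl(-(\lambda+s)G_B\bigr)\,dt_B
=\Bigl(\frac{\lambda}{\lambda+s}\Bigr)^n .
\]
This Laplace transform identifies the law.
\end{proof}

On \(\Zp^n\) the features need not span. Whenever we apply the lemma on that domain, we first append the rows \(u=e_j\), \(\gamma=c=1\), for \(1\le j\le n\), with fresh slacks. Their hypotheses hold for every \(v\in\Zp^n\). Omitting their \(g\)-terms afterwards can only reduce the sum.

\begin{proof}[Proof of Theorem~\ref{thm:reweighting}]
If \(\OPT=0\), then \(M\) and \(L\) have the same minimisers. Otherwise let \(x^*\) minimise \(L\), and put
\[
c_i=\rho_i(x^*),\qquad T=\frac1{M(x^*)}=\min_{i:\,c_i>0}\frac{E_i}{c_i}.
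\]
Then \(E:=T\cdot\OPT\) is exponential of rate \(1\). Condition on \(T=\lambda\) and on the index \(i_0\) that attains the minimum. By memorylessness, the variables \(t_i=E_i/\lambda-c_i\) with \(i\ne i_0\) are independent exponentials of rate \(\lambda\). Let \(t_{i_0}\) be one more such variable, independent of the others.

Any minimiser \(\hat x\) of \(M\) satisfies \(M(\hat x)\le1/\lambda\), so \(\rho_i(\hat x)\le E_i/\lambda\le c_i+t_i\) for all \(i\). By the strong triangle inequality, \(v=\hat x-x^*\) satisfies the hypothesis of Lemma~\ref{lem:gamma}. Therefore
\[
\rho_i(\hat x)\le\max\bigl(c_i,\ \gamma_i|u_i^\top v|_p\bigr)\le c_i+g_i .
\]
Summing gives \(L(\hat x)\le\OPT+G/T=(1+G/E)\,\OPT\), where \(G\) has conditional law \(\Gamma_n\). This law does not depend on \(\lambda\), so \(G\) is independent of \(E\). Finally,
\[
\Pr[1+G/E\le\alpha]=\mathbb E\exp\Bigl(-\frac G{\alpha-1}\Bigr)=\Bigl(1-\frac1\alpha\Bigr)^n. \qedhere
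\]
\end{proof}

\begin{corollary}[Polynomial-time approximation]
\label{cor:ratio}
For a positive dataset, an \(\alpha\)-approximation can be found with probability at least \(0.9\) in time \((1-1/\alpha)^{-n}S^{O(1)}\). In particular, the ratio \(1+n/\ln S\) is attainable in randomised polynomial time.
\end{corollary}

\begin{proof}
Minimise \(M\) by Lemma~\ref{lem:minimax}, repeat \(O((1-1/\alpha)^{-n})\) times, and keep the best fit. For \(\alpha=1+n/\ln S\), we have \((1-1/\alpha)^{-n}=(1+\ln S/n)^n\le S\).
\end{proof}

\paragraph{Finite precision.}
The elimination uses the \(E_i\) only to compare \(\gamma_iE_j/(\gamma_jE_i)\) with powers of \(p\). For \(i\ne j\), this ratio lies within relative distance \(\eta\) of a power of \(p\) with probability \(O(\eta)\). Also \(E_i\notin[\eta,1/\eta]\) with probability \(O(\eta)\). Polynomially many random bits therefore reproduce an exact run, except on an event much less likely than success. The same applies in the next section, where only the roundings of the random radii to powers of \(p\) matter.

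\section{An approximation scheme for signed objectives}
\label{sec:scheme}

Corollary~\ref{cor:ratio} already reaches the ratio \(1+\varepsilon\) with \(O((1+1/\varepsilon)^n)\) eliminations. The next theorem halves the exponent of \(1/\varepsilon\). It approximates the individual row losses from both sides, so the signs of the rows play no part.

\begin{theorem}[Short lists of fits]
\label{thm:list}
There is a constant \(C_p\) with the following property. Given a dataset and rationals \(U>0\) and \(0<\varepsilon\le1\), a randomised algorithm lists points of \(X\) in time \((C_p/\varepsilon)^{n/2}S^{O(1)}\). For each fixed \(x^*\in X\) with \(\sum_i\rho_i(x^*)\le U\), with probability at least \(0.9\) the list contains a point \(x\) with
\[
\sum_i\bigl|\rho_i(x)-\rho_i(x^*)\bigr|\le\varepsilon U .
\]
\end{theorem}

\begin{proof}
Put \(c_i=\rho_i(x^*)\). We describe one trial, which has two stages.

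\emph{Localisation.}
Draw independent exponentials \(s_i\) of rate \(n/U\), and let
\[
C=\{x\in X:\rho_i(x)\le s_i\text{ for all }i\}.
\]
Then \(x^*\in C\) with probability at least \(\exp(-n)\). Given this event, the \(t_i=s_i-c_i\) are again independent exponentials of rate \(n/U\). Compute \(C=x_0+P\Zp^n\) by Lemma~\ref{lem:dominant}, and put
\[
W_i=\max_{v\in P\Zp^n}\gamma_i|u_i^\top v|_p .
\]
Each such \(v\) is a difference of two points of \(C\), so Lemma~\ref{lem:gamma} gives \(W_i\le c_i+g_i\). By Markov's inequality, \(\sum_iW_i\le3U\) with conditional probability at least \(1/2\).

Abandon the trial if \(C\) is empty or \(\sum_iW_i>3U\). Otherwise change coordinates so that \(C=\Zp^n\), keeping the same notation for the transformed rows. For the analysis, assume that \(x^*\in C\).

\emph{Enumeration.}
Let \(N\) be the least power of \(p\) with \(N\ge\varepsilon^{-1/2}\), and let \(\lambda=4n/(\varepsilon U)\). For each row \(i\), draw an independent Poisson process of rate \(\lambda\) on \((0,W_i/N]\). Each of its points \(s\) supplies the slab \(\rho_i(x)\le s\). The expected number of slabs is at most \(3U\lambda/N\le12nN\). Abandon the trial if there are more than \(48nN\), which has probability at most \(1/4\). Add the \(nN\) grid slabs
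\[
|x_j-a|_p\le1/N\qquad(1\le j\le n,\ 0\le a<N).
\]
For every \(n\) of these slabs with independent normals, write their intersection as \(x_1+P_1\Zp^n\). List those points \(x_1+P_1w\), with \(w\in\{0,\dots,p-1\}^n\), that lie in \(\Zp^n\). There are at most \(p^n\binom{49nN}{n}\le(134pN)^n\) of them.

To analyse this stage, extend the Poisson processes to \((0,\infty)\), and let \(c_i+t_i\) be the first point of process \(i\) after \(c_i\). These new \(t_i\) are independent exponentials of rate \(\lambda\). Let \(g_i\) be the corresponding variables of Lemma~\ref{lem:gamma}. Then \(\sum_ig_i\le\varepsilon U\) with probability at least \(3/4\).

Let \(C'\) be the intersection of the slabs \(\rho_i(x)\le c_i+t_i\) with the \(n\) grid slabs containing \(x^*\). On the intersection of those grid slabs, \(\rho_i\le\max(c_i,W_i/N)\). A slab with \(c_i+t_i>W_i/N\) is therefore redundant, and all the remaining slabs were drawn by the algorithm. By Lemma~\ref{lem:dominant}, \(C'\) is one of the enumerated intersections. Some listed point thus has the form \(x=x^*+pv\) with \(x^*+v\in C'\). Lemma~\ref{lem:gamma} applies to \(v\) and gives
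\[
\gamma_i|u_i^\top(x-x^*)|_p\le(c_i+g_i)/2 .
\]
If \(g_i<c_i\), the right side is less than \(c_i\), and so \(\rho_i(x)=c_i\). If \(g_i\ge c_i\), the right side is at most \(g_i\). In both cases \(|\rho_i(x)-c_i|\le g_i\).

A trial thus succeeds with probability at least \(\exp(-n)/4\). Take the union of the lists from \(O(\exp n)\) trials.
\end{proof}

\begin{corollary}[Approximation schemes]
\label{cor:scheme}
After enlarging \(C_p\), each of the following can be found with probability at least \(2/3\) in time \((C_p/\varepsilon)^{n/2}S^{O(1)}\):
\begin{enumerate}
\item a \((1+\varepsilon)\)-approximation for a positive dataset, on either domain;
\item for a signed dataset with integer features and targets, a point of \(\Zp^n\) whose loss exceeds the minimum on \(\Zp^n\) by at most \(\varepsilon\sum_i\gamma_i\).
\end{enumerate}
\end{corollary}

\begin{proof}
For the first item, let \(U\) be the loss of a \(2\)-approximation from Corollary~\ref{cor:ratio}. Stop if \(U=0\), and otherwise apply Theorem~\ref{thm:list} with \(\varepsilon/2\). For the second, take \(U=\sum_i\gamma_i\). In each case return the best listed point.
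\end{proof}

The exponent \(n/2\) is optimal for the lists of Theorem~\ref{thm:list}. Let \(N\) be a power of \(p\), take the rows \(|x_j-b|_p\) for \(1\le j\le n\) and \(0\le b<N\), and set \(U=nN\) and \(\varepsilon=1/(2nN^2)\). The row losses of two distinct points of \(\{0,\dots,N-1\}^n\) differ by more than \(2\varepsilon U\) in total. The expected length of the list is therefore at least \(0.9N^n=0.9(2n\varepsilon)^{-n/2}\).

\section{Inapproximability at every prime}
\label{sec:hardness}

\begin{theorem}[Almost linear hardness]
\label{thm:hardness}
Fix a prime \(p\) and \(0<\delta<1\). A deterministic polynomial-time algorithm turns a \(3\)-CNF formula \(\Phi\) into a threshold \(\tau>0\) and a positive dataset, with integer entries, unit weights, \(m\) rows and \(n\le m\) coefficients, such that:
\begin{enumerate}
\item if \(\Phi\) is satisfiable, then \(L(x)\le\tau\) for some \(x\in\Zp^n\);
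\item if \(\Phi\) is unsatisfiable, then \(L(x)>m^{1-\delta}\tau\) for every \(x\in\Qp^n\).
\end{enumerate}
Consequently, approximation within \(m^{1-\delta}\), or within \(n^{1-\delta}\), is NP-hard on both domains.
\end{theorem}

We store a truth assignment in one element \(y\) of an extension field. The coefficients of the regression are intended to hold geometric sequences built from \(y\). Wells make these sequences cheap and force every cheap sequence to satisfy a short recurrence. Further rows link the sequences and test the clauses.

\subsection{Parameters}

Fix an integer \(r\ge7\) with \(7/(r+3)\le\delta\). Let \(d\) be the least prime that exceeds the number of variables, the number of clauses, and a sufficiently large constant depending on \(p\) and \(r\). Let \(h\) be the least power of \(p\) with \(h\ge d^r\), and let \(q=p^f\) be the least power of \(p\) exceeding \(2rhd\). Define \(R\), \(k\) and \(D\) by
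\[
R=h^r,\qquad p^k=R^3,\qquad D=k^{r+1}R/h .
\]
Both \(f\) and \(k\) are \(O(\log d)\). Hence \(f<d\) and \(D\le R/(4p)\).

Choose monic polynomials of degrees \(d\) and \(f\), with coefficients in \(\{0,\dots,p-1\}\), that are irreducible modulo \(p\). For fixed \(p\), an irreducible polynomial of a given degree can be found deterministically in time polynomial in the degree \cite{shoup}. Let \(\theta\) and \(\omega\) be respective roots. Since \(d\) and \(f\) are coprime, \(K=\Qp(\omega,\theta)\) is unramified of degree \(df\), with ring of integers \(\OO=\Zp[\omega,\theta]\). The norm of an element of \(K\) is the largest norm of its coordinates in the basis \(\omega^i\theta^j\).

A bar denotes reduction modulo \(p\). For \(z,z'\in K\), we write \(z\equiv z'\) when \(z-z'\in p\OO\); the elements themselves need not be integral. Let \(\Sigma\subset\mathbb Z[\omega]\) be the set of the \(q\) elements with coordinates in \(\{0,\dots,p-1\}\). It represents the residue field of \(\Zp[\omega]\).

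\subsection{Geometric wells}

Let \(\mathcal A=\{0,\dots,2h-2\}^r\). For \(\mathbf a=(a_0,\dots,a_{r-1})\in\mathcal A\), put \(\langle\mathbf a\rangle=\sum_ja_jh^j\). These values cover \(0,\dots,2R-2\). For \(w\in\Sigma^r\) and \(\nu\in\{0,\dots,k-1\}^r\), let
\[
\psi_{w,\nu}(\mathbf a)=\text{the coefficient of }\prod_jT_j^{\nu_j}\text{ in }\prod_j(w_j+T_j)^{a_j}.
\]
This is an element of \(\mathbb Z[\omega]\).

\begin{definition}[Geometric well]
\label{def:well}
For unknowns \(s(0),\dots,s(2R-2)\) and \(c_{w,\nu}\) in \(K\), put
\[
J(s,c)=\sum_{w,\nu}|c_{w,\nu}|_p
+R\sum_{\mathbf a\in\mathcal A}\Bigl|\,s(\langle\mathbf a\rangle)-\sum_{w,\nu}c_{w,\nu}\psi_{w,\nu}(\mathbf a)\Bigr|_p .
\]
\end{definition}

\begin{lemma}[Geometric sequences are cheap]
\label{lem:cheap}
If \(s(a)=zy^a\) with \(y,z\in\OO\), there are \(c_{w,\nu}\in\OO\) with \(J(s,c)\le qk^r+1\).
\end{lemma}

\begin{proof}
Write \(y^{h^j}=F_j(\theta)\), where \(F_j\) is a polynomial over \(\Zp[\omega]\) of degree less than \(d\). For \(\mathbf a\in\mathcal A\), the product \(\prod_jF_j^{a_j}\) has degree less than \(2rhd<q\). Lagrange interpolation on \(\Sigma\) gives
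\[
y^{\langle\mathbf a\rangle}=\sum_{t\in\Sigma}\lambda_t\prod_jF_j(t)^{a_j},
\qquad
\lambda_t=\prod_{t'\in\Sigma\setminus\{t\}}\frac{\theta-t'}{t-t'} .
\]
The denominators are units, so \(\lambda_t\in\OO\). For each \(t\), write \(F_j(t)=w_j+\pi_j\) with \(w_j\in\Sigma\) and \(\pi_j\in p\OO\). Then
\[
\prod_jF_j(t)^{a_j}-\sum_{\nu}\Bigl(\prod_j\pi_j^{\nu_j}\Bigr)\psi_{w,\nu}(\mathbf a)\in p^k\OO .
\]
Thus, modulo \(p^k\), the array \(s(\langle\mathbf a\rangle)\) is a combination of at most \(qk^r\) of the arrays \(\psi_{w,\nu}\), with integral coefficients that do not depend on \(\mathbf a\). With these coefficients, the first part of \(J\) is at most \(qk^r\). The second is at most \(R\cdot2^rR\cdot R^{-3}\le1\).
\end{proof}

Say that a polynomial \(\Psi=\sum_b\Psi_bY^b\in\OO[Y]\) \emph{annihilates \(s\) below \(H\)} if
\[
\sum_b\Psi_b\,s(a+b)\equiv0\qquad(0\le a<H).
\]
Then, for any \(\zeta\in\OO[Y]\), the product \(\Psi\zeta\) annihilates \(s\) below \(H-\deg\zeta\).

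\begin{lemma}[Cheap sequences are recurrent]
\label{lem:recurrent}
If \(J(s,c)\le R/h\), then \(Rs(a)\equiv0\) for all \(a\), and some monic \(\Psi\in\OO[Y]\) of degree at most \(D\) annihilates \(s\) below \(R-D\).
\end{lemma}

\begin{proof}
Each residual in the second part of \(J\) has norm at most \(1/h<1\), and each \(c_{w,\nu}\) has norm at most \(R/h\). Hence \(|s(a)|_p\le R/h\), which proves the first claim.

At most \(R/h\) of the \(c_{w,\nu}\) have norm at least \(1\). Let \(\mu\) be the sum of the corresponding arrays \(c_{w,\nu}\psi_{w,\nu}\). Then \(s(\langle\mathbf a\rangle)\equiv\mu(\mathbf a)\) on \(\mathcal A\). For \(\mathbf a,\mathbf b\in\{0,\dots,h-1\}^r\), the definition of \(\psi\) gives
\[
\psi_{w,\nu}(\mathbf a+\mathbf b)=\sum_{\nu'\le\nu}\psi_{w,\nu'}(\mathbf a)\,\psi_{w,\nu-\nu'}(\mathbf b).
\]
The \(R\times R\) matrix \((\mu(\mathbf a+\mathbf b))\) therefore has rank at most \(D_0:=k^rR/h\) over \(K\). Number its rows and columns by \(a=\langle\mathbf a\rangle\) and \(b=\langle\mathbf b\rangle\). Its \((a,b)\) entry is congruent to \(s(a+b)\).

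The columns \(0,\dots,D_0\) are linearly dependent. Scale a dependence so that its coefficients \(\chi_b\) are integral, at least one is a unit, and the last unit among them is \(1\). Then \(\chi=\sum_b\chi_bY^b\) annihilates \(s\) below \(R\). Deleting the terms after the last unit leaves a monic polynomial \(\chi+p\xi\), with \(\xi\in\OO[Y]\) of degree at most \(D_0\). Put
\[
\Psi=(\chi+p\xi)^k=\chi\zeta+p^k\xi^k,\qquad\deg\zeta\le(k-1)D_0 .
\]
Since \(kD_0=D\) and \(p^ks(a)\equiv0\), both summands annihilate \(s\) below \(R-D\).
\end{proof}

\subsection{Compiling a formula}
\label{sec:compile}

We first replace the clauses by sparse polynomials in one variable, in the manner of Kipnis and Shamir \cite{kipnis-shamir}. Number the variables of \(\Phi\) by indices \(0\le i<d\). Over \(\mathbb F_{p^d}=\mathbb F_p(\bar\theta)\), put
\[
\Lambda_i(Y)=\sum_{l=0}^{d-1}(\bar\theta^{\,i}Y)^{p^l}.
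\]
For a clause \(C\), let \(\bar G_C\) be the product of \(\Lambda_i\) over its positive literals and of \(1-\Lambda_i\) over its negative literals. It has at most \((d+1)^3\) terms and degree less than \(Q:=p^{2d}\). Lift its coefficients to elements of \(\mathbb Z[\theta]\) with coordinates in \(\{0,\dots,p-1\}\), and call the result \(G_C\).

\begin{lemma}[Clause polynomials]
\label{lem:clauses}
If \(\Phi\) is satisfiable, the \(\bar G_C\) have a common root in \(\mathbb F_{p^d}\). Otherwise they have no common root in the algebraic closure.
\end{lemma}

\begin{proof}
On \(\mathbb F_{p^d}\), the value \(\Lambda_i(\alpha)\) is the trace of \(\bar\theta^{\,i}\alpha\). The trace pairing is nondegenerate, so we can choose \(\alpha\) with \(\Lambda_i(\alpha)=0\) for the true variables of a satisfying assignment and \(\Lambda_i(\alpha)=1\) for the false ones. This \(\alpha\) is a common root. Conversely, given any common root \(\alpha\), declare variable \(i\) true exactly when \(\Lambda_i(\alpha)=0\). Each clause has a vanishing factor, and the corresponding literal is true.
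\end{proof}

These polynomials have exponential degree, while our sequences have polynomial length. We reach their exponents through an acyclic network of \emph{nodes}. Each node \(v\) has its own unknowns \((s_v,c_v)\). It also has a label \((P_v,\kappa_v)\), with \(P_v\in\OO[Y]\) and \(\kappa_v\) a power of \(p\). The labels serve only for the analysis: the intended value of \(s_v(a)\) is \(P_v(y)y^{\kappa_va}\). There are three kinds of node.
\begin{itemize}
\item The \emph{root} \(o\) has label \((1,1)\) and the relation \(s_o(0)=1\).
\item A \emph{decimation} \(v'\) of \(v\) by a digit \(0\le i<p\) has label \((Y^{i\kappa_v}P_v,\ p\kappa_v)\) and the relations
\[
s_{v'}(a)=s_v(pa+i)\qquad(0\le a<R/p).
\]
\item A \emph{combination} \(v'\) of nodes \(v_j\) with a common \(\kappa\), with coefficients \(\beta_j\in\mathbb Z[\theta]\), has label \((\sum_j\beta_jP_{v_j},\ \kappa)\) and the relations
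\[
s_{v'}(a)=\sum_j\beta_js_{v_j}(a)\qquad(0\le a<R/p).
\]
\end{itemize}

Let \(0\le t<Q\). Decimating by the \(2d\) base-\(p\) digits of \(t\), least significant first, takes the label \((P,\kappa)\) to \((Y^{t\kappa}P,Q\kappa)\). Doing this for each term of \(G_C\) and combining the results takes \((P,\kappa)\) to \((G_C(Y^\kappa)P,Q\kappa)\), with \(O(d^4)\) new nodes.

From the root, decimate repeatedly by the digit \(0\) to reach the label \((1,R^2)\). From that node, for each clause \(C\), apply the preceding operation \(k\) times. With \(Z=Y^{R^2}\), the resulting \emph{output} node has label \((P_C,R^2Q^k)\), where
\[
P_C=\prod_{j=0}^{k-1}G_C\bigl(Z^{Q^j}\bigr).
\]
At each output node \(v\), add the relations \(s_v(a)=0\) for \(0\le a<R/p\). The network has \(n_0=O(d^5k)\) nodes, so \(dfn_0\le h\) for large \(d\).

\begin{definition}[Compiled loss]
Put
\[
L_K=\sum_vJ(s_v,c_v)+R\sum_{\text{relations}}|\text{left side}-\text{right side}|_p .
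\]
Expand every unknown and every residual in the basis \(\omega^i\theta^j\). Each coordinate of a residual becomes one row, with the weight of that residual. Let \(L\) be the loss of the resulting dataset.
\end{definition}

The entries of this dataset are integers, computable in polynomial time, and
\begin{equation}
\label{eq:compare}
L_K\le L\le df\,L_K .
\end{equation}

\subsection{Correctness}

\begin{lemma}[Satisfiable formulae]
\label{lem:yes}
If \(\Phi\) is satisfiable, then \(L\le h^3\) at some point with coordinates in \(\Zp\).
\end{lemma}

\begin{proof}
Let \(\alpha\in\mathbb F_{p^d}\) be a common root of the \(\bar G_C\). Since \(R\) is a power of \(p\), there is \(y\in\OO\) with \(\bar y^{R^2}=\alpha\). Set \(s_v(a)=P_v(y)y^{\kappa_va}\), and choose \(c_v\) by Lemma~\ref{lem:cheap}. The root, decimation and combination relations hold exactly.

As \(\alpha^Q=\alpha\), each of the \(k\) factors of \(P_C(y)\) lies in \(p\OO\). The output relations of one clause therefore cost at most \(R\cdot R\cdot p^{-k}\le1\). By \eqref{eq:compare} and \(q\le2prhd\),
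\[
L\le dfn_0(qk^r+2)\le h^3. \qedhere
\]
\end{proof}

\begin{lemma}[Unsatisfiable formulae]
\label{lem:no}
If \(\Phi\) is unsatisfiable, then \(L>R/h\) at every point with coordinates in \(\Qp\).
\end{lemma}

\begin{proof}
Suppose that \(L\le R/h\) at some point. Then \(L_K\le R/h\), so every relation holds modulo \(p\OO\). Lemma~\ref{lem:recurrent} supplies a monic polynomial \(\Psi_v\) for each node. Write \(\Psi=\Psi_o\).

\emph{A functional determined by the root.}
Let \(\ell:\OO[Y]\to K/p\OO\) be the \(\OO\)-linear map that vanishes on the multiples of \(\Psi\) and sends \(Y^a\) to the class of \(s_o(a)\) for \(a<\deg\Psi\). The recurrence gives \(\ell(Y^a)\equiv s_o(a)\) for all \(a<R-D\). In particular, \(\ell(1)\equiv1\), which is nonzero. Since \(Rs_o(a)\equiv0\), the map \(\ell\) vanishes on the ideal \((\Psi,R)\).

\emph{The root determines every node.}
For all \(a\ge0\), put \(\tilde s_v(a)=\ell(P_vY^{\kappa_va})\). These sequences satisfy the decimation and combination relations. Let \(\tilde\Psi_v\) be the characteristic polynomial of multiplication by \(Y^{\kappa_v}\) on the free \(\OO\)-module \(\OO[Y]/(\Psi)\). It is monic of degree at most \(D\), and it annihilates \(\tilde s_v\) everywhere by the Cayley--Hamilton theorem. We claim that
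\begin{equation}
\label{eq:agree}
s_v(a)\equiv\tilde s_v(a)\qquad(0\le a<R/2).
\end{equation}
This holds at the root. Suppose that it holds at the parents of \(v\). Since \(2pD\le R/2\), the relations defining \(v\) give \(s_v(a)\equiv\tilde s_v(a)\) for \(a<2D\). The monic polynomial \(\Psi_v\tilde\Psi_v\) has degree at most \(2D\) and annihilates \(s_v-\tilde s_v\) below \(R-2D\). This recurrence extends the agreement to all \(a<R-2D\), and \(R-2D\ge R/2\). So \eqref{eq:agree} follows by induction.

At an output node, \eqref{eq:agree} and the output relations show that the first \(D\) terms of \(\tilde s_v\) vanish. Its recurrence makes all the other terms vanish too. Thus
\begin{equation}
\label{eq:output}
\ell\bigl(P_CZ^{Q^ka}\bigr)=0\qquad\text{for every clause }C\text{ and every }a\ge0 .
\end{equation}

\emph{Removing the exponent \(Q^k\).}
Choose \(g\ge1\) so that all roots of \(\bar\Psi\) lie in \(\mathbb F_{p^g}\). Since \(\deg\Psi\le R\), the polynomial \(\bar\Psi\) divides
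\[
(Y^{p^g}-Y)^R=Y^{Rp^g}-Y^R
\]
in characteristic \(p\). In any commutative ring, elements that are congruent modulo \(p\) have \(p^j\)-th powers that are congruent modulo \(p^{j+1}\). Taking \(R\)-th powers in \(\OO[Y]/(\Psi)\) therefore gives \(Z^{p^g}-Z\in(\Psi,R)\). Hence \(Z^{p^{gj}}-Z\in(\Psi,R)\) for every \(j\ge0\). For large \(j\), the element \(Z^{p^{gj}}\) is a power of \(Z^{Q^k}\). So \eqref{eq:output} yields \(\ell(P_CZ^a)=0\) for all \(a\ge0\).

It follows that \(\ell\) vanishes on the ideal \(I\) of \(\OO[Z]\) generated by \(R\) and the \(P_C\). The coefficients of \(\bar G_C\) lie in \(\mathbb F_{p^d}\), so \(\bar G_C(Z^{Q^j})=\bar G_C(Z)^{Q^j}\), and \(\bar P_C\) is a power of \(\bar G_C(Z)\). By Lemma~\ref{lem:clauses}, the \(\bar P_C\) generate the unit ideal of \((\OO/p\OO)[Z]\). Thus \(I\) contains \(1-pF\) for some \(F\in\OO[Z]\). This element is invertible modulo \(R\), because \(R\) is a power of \(p\). Hence \(1\in I\) and \(\ell(1)=0\), a contradiction.
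\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
We have \((qk)^r\le Rd^r(2prk)^r\le Rh(2prk)^r\). For large \(d\), the number of rows therefore satisfies
\[
m\le dfn_0\bigl((qk)^r+2^rR+2R\bigr)\le h^{r+3}.
\]
Each well has at least as many residuals as unknowns, so \(n\le m\). By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the two cases are separated by a factor greater than
\[
h^{r-4}\ge m^{1-7/(r+3)}\ge m^{1-\delta}.
\]
The only weights are \(1\) and \(R\). Multiply the features and target of each row of weight \(1\) by \(R\), and then give all rows unit weight. This divides the loss by \(R\), and the theorem holds with \(\tau=h^3/R\).
\end{proof}

The model of \cite{bmp} includes a free intercept. To cover it, append \(m\) observations with zero features and zero target. By the triangle inequality, setting the intercept to zero then never increases the loss. The number of rows only doubles, so the same inapproximability holds.

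\subsection{Comparison with the Archimedean and finite-field cases}
\label{sec:comparison}

With the real absolute value, minimising \(\sum_i|u_i^\top x-b_i|\) is a linear program. Theorem~\ref{thm:hardness} shows that the same problem is almost maximally inapproximable at every other place of \(\mathbb Q\).

Over \(\mathbb F_p\), the corresponding problem is to find a nearest codeword. Given a generator matrix \(A\) and a target \(b\), lift them to integers and form
\[
\sum_i|(Ax)_i+pz_i-b_i|_p .
\]
The minimum over \(p\)-adic integers \(x_j,z_i\) is the Hamming distance from \(b\) to the code. This transfers Song's theorem to the domain \(\Zp^n\). It also shows that a ratio \(o(n/\log n)\) on that domain would improve the \(O(N/\log N)\) ratio of \cite{apy} for codes of length \(N\).

Over \(\Qp\), the minimum of the same objective is always zero. A penalty on the \(z_i\) does not restore a large gap, since leaving \(\Zp\) by one digit costs only a factor \(p\). For this reason the proof above makes honest solutions accurate to \(k\) digits and allows denominators throughout the analysis of dishonest ones.

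\section{Exact regression with few coefficients}
\label{sec:exact}

The wells of \cite{mihara-forcing,baker-signed} use targets that are distinct modulo \(p\), so their alphabets have at most \(p\) elements. A complete residue system removes this restriction.

\begin{lemma}[Residue wells]
\label{lem:residue-well}
Let \(N\) be a power of \(p\), and let \(\mathcal D\subset\mathbb Z\) be a complete residue system modulo \(N\). Put \(\phi_N=\sum_{b=1}^{N-1}|b|_p\). For all \(t\in\Qp\),
\[
\sum_{b\in\mathcal D}|t-b|_p\ge\phi_N+\min_{b\in\mathcal D}|t-b|_p ,
\]
with equality on \(\Zp\).
\end{lemma}

\begin{proof}
For \(t\in\Zp\), the differences \(t-b\) meet each class modulo \(N\) once. The norm is constant on each nonzero class, and the zero class gives the smallest term. For \(t\notin\Zp\), the sum is \(N|t|_p\ge N-1+|t|_p\).
\end{proof}

\begin{theorem}[Binary constraints at every prime]
\label{thm:csp}
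Let \(N\) be a power of \(p\). Consider \(c\) arbitrary binary constraints on \(n\) variables with values in \(\{0,\dots,N-1\}\), and put \(L_0=n\phi_N+c\phi_{N^2}\). There is an explicit positive dataset with \(n\) coefficients and \(m=nN+cN^2\) rows of unit weight such that, on either domain:
\begin{enumerate}
\item if the system is satisfiable, then \(\OPT=L_0\), and the minimisers are exactly its solutions;
\item otherwise \(\OPT\ge L_0+N^{-2}\).
\end{enumerate}
\end{theorem}

\begin{proof}
Give each \(x_i\) the residue well with targets \(0,\dots,N-1\). For a constraint on \((x_i,x_j)\), give the form \(x_i+Nx_j\) a residue well modulo \(N^2\). Its targets are \(a+Nb\) for the allowed pairs \((a,b)\), and \(a+Nb+N^2\) for the forbidden pairs. By Lemma~\ref{lem:residue-well}, \(L\ge L_0\) everywhere, with equality exactly at the solutions.

Suppose that \(L(x)<L_0+N^{-2}\). Then the form in every well is congruent modulo \(pN^2\) to one of its targets. In particular, \(x_i\equiv a_i\pmod{pN^2}\) for some \(0\le a_i<N\). For each constraint, \(a_i+Na_j\) is then congruent to a target modulo \(pN^2\), so \((a_i,a_j)\) is allowed. The system is therefore satisfiable.
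\end{proof}

For example, Sudoku has an encoding at \(p=2\) with \(81\) coefficients and only positive unit weights: take \(N=16\), and let the peer constraints also enforce the digit range and the clues.

\begin{corollary}[W{[1]}-hardness]
\label{cor:w1}
At every prime, exact positive regression is \(\mathrm W[1]\)-hard with parameter \(n\). If a \((1+\varepsilon)\)-approximation can be computed deterministically in time \(F(n)(S/\varepsilon)^{O(1)}\) for a computable function \(F\), then \(\mathrm{FPT}=\mathrm W[1]\).
\end{corollary}

\begin{proof}
Deciding whether a graph has a clique on \(n\) vertices is \(\mathrm W[1]\)-hard \cite{downey-fellows}. Number the vertices within \(\{0,\dots,N-1\}\), for the least suitable power \(N\) of \(p\). Require every pair of the \(n\) variables to name an edge, and apply Theorem~\ref{thm:csp}. Since \(L_0\le m\), the accuracy \(\varepsilon=1/(2mN^2)\) separates the two cases.
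\end{proof}

\section{Related work}
\label{sec:related}

The row format and the use of wells come from \cite{baker-nphard,mihara-forcing,baker-signed}. The nearest finite-field counterparts of Corollary~\ref{cor:ratio} are the algorithms of Berman and Karpinski \cite{berman-karpinski} and of Alon, Panigrahy and Yekhanin \cite{apy}. In that setting each residual is either zero or of full size. A \(p\)-adic optimum can have nonzero residuals at many scales, and Lemma~\ref{lem:gamma} treats all the scales together.

Exponential variables were used to turn sums into maxima by Andoni \cite{andoni} and, for real regression, by Woodruff and Zhang \cite{woodruff-zhang}. Lemma~\ref{lem:gamma} is an ultrametric relative of the gamma-type identities of M{\o}ller and Zuyev for Poisson processes \cite{moller-zuyev}, and of the sampling lemma of G\"artner and Welzl \cite{gartner-welzl}.

Polynomial-factor NP-hardness of the nearest codeword problem was obtained in an OpenAI report \cite{openai}. Song raised the factor to \(N^{1-\delta}\) for binary codes of length \(N\) \cite{song}, and Gao extended this to every fixed finite field \cite{gao}. Three ingredients of Section~\ref{sec:hardness} are present in Song's argument: storing an assignment in one extension-field element, expressing its powers through digits and interpolation, and passing from low rank to a recurrence. The two steps added here are the Taylor arrays \(\psi_{w,\nu}\), which give \(k\) correct digits at polylogarithmic cost, and the decimation network, whose analysis remains valid in \(K/p\OO\). The proof does not assume any of these hardness theorems.

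\section{Conclusion}

Unless \(\mathrm{NP}\subseteq\mathrm{BPP}\), the best approximation ratio for positive \(p\)-adic linear regression in randomised polynomial time is \(n^{1-o(1)}\). The upper bound needs only randomly weighted Gaussian elimination. With few coefficients, a fit within any fixed relative error can be found in time single-exponential in \(n\) and polynomial in the data, although exact fitting is W[1]-hard.

Two questions remain. We have not closed the gap between \(n/\log n\) and \(n^{1-\delta}\). We have also shown the exponent \(n/2\) to be optimal only for the lists of Theorem~\ref{thm:list}, and not for arbitrary approximation algorithms.

\begin{thebibliography}{99}
\small

\bibitem{apy}
N.~Alon, R.~Panigrahy and S.~Yekhanin.
Deterministic approximation algorithms for the nearest codeword problem.
In \emph{APPROX--RANDOM}, 2009.

\bibitem{andoni}
A.~Andoni.
High frequency moments via max-stability.
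In \emph{ICASSP}, 2017.

\bibitem{baker-nphard}
G.~D. Baker.
Expressivity and NP-hardness of \(p\)-adic linear regression.
\emph{\(p\)-Adic Numbers, Ultrametric Analysis and Applications} 18(2):210--216, 2026.

\bibitem{baker-signed}
G.~Baker.
Signed \(p\)-adic residual encodings of finite-domain all-different systems with a Sudoku case study.
arXiv:2609.16063, 2026.

\bibitem{bmp}
G.~D. Baker, S.~McCallum and D.~Pattinson.
Linear regression in \(p\)-adic metric spaces.
\emph{\(p\)-Adic Numbers, Ultrametric Analysis and Applications} 17(4):333--347, 2025.

\bibitem{berman-karpinski}
P.~Berman and M.~Karpinski.
Approximating minimum unsatisfiability of linear equations.
In \emph{SODA}, 2002.

\bibitem{downey-fellows}
R.~G. Downey and M.~R. Fellows.
Fixed-parameter tractability and completeness II: on completeness for W[1].
\emph{Theoretical Computer Science} 141:109--131, 1995.

\bibitem{edmonds}
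J.~Edmonds.
Systems of distinct representatives and linear algebra.
\emph{Journal of Research of the National Bureau of Standards} 71B:241--245, 1967.

\bibitem{gao}
S.~Gao.
Mathematics and efficiency of Song's CVP hardness reduction.
arXiv:2610.39211, 2026.

\bibitem{gartner-welzl}
B.~G\"artner and E.~Welzl.
A simple sampling lemma: analysis and applications in geometric optimization.
\emph{Discrete \& Computational Geometry} 25:569--590, 2001.

\bibitem{kipnis-shamir}
A.~Kipnis and A.~Shamir.
Cryptanalysis of the HFE public key cryptosystem by relinearization.
In \emph{CRYPTO}, 1999.

\bibitem{martins}
A.~F.~T. Martins.
Learning with the \(p\)-adics.
arXiv:2512.22692, 2025.

\bibitem{mihara-digitwise}
T.~Mihara.
\(p\)-adic linear regression for random sampling with digitwise noise.
arXiv:2604.13137, 2026.

\bibitem{mihara-forcing}
T.~Mihara.
Generalisation of Baker's forcing method to arbitrary prime and NP-hardness of several \(p\)-adic optimisations.
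arXiv:2607.06092, 2026.

\bibitem{moller-zuyev}
J.~M{\o}ller and S.~Zuyev.
Gamma-type results and other related properties of Poisson processes.
\emph{Advances in Applied Probability} 28:662--673, 1996.

\bibitem{openai}
OpenAI.
Research report, 2026, Chapter~7, Corollary~15; as cited in \cite{gao}.

\bibitem{salazar}
J.~Salazar, D.~Kanevsky, M.~Harvey, P.~Getreuer and L.~Dixon.
Continuous optimization for \(p\)-adic models.
arXiv:2609.25501, 2026.

\bibitem{shoup}
V.~Shoup.
New algorithms for finding irreducible polynomials over finite fields.
\emph{Mathematics of Computation} 54:435--447, 1990.

\bibitem{song}
Song.
Manuscript on the hardness of the closest vector and closest codeword problems, 7 August 2026; presented as Theorem~1.1 of \cite{gao}.

\bibitem{woodruff-zhang}
D.~P. Woodruff and Q.~Zhang.
Subspace embeddings and \(\ell_p\)-regression using exponential random variables.
In \emph{COLT}, 2013. arXiv:1305.5580.

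\bibitem{zubarev}
A.~P. Zubarev.
\(p\)-Adic polynomial regression as alternative to neural network for approximating \(p\)-adic functions of many variables.
\emph{\(p\)-Adic Numbers, Ultrametric Analysis and Applications} 17(4):413--420, 2025.

\end{thebibliography}

\end{document}
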